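# THE ORACLE COST OF CONFIDENCE REGIONS: $d$ GRADIENTS FOR LEARNING, $d^2$ FOR UNCERTAINTY QUANTIFICATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how closely a confidence region built from $n$ stochastic gradients per client can approach the Wald ellipsoid of a regular $d$-dimensional problem, on a manifold or in Euclidean space. Over all adaptive procedures and all shapes of region, the minimax relative excess in volume radius is $\min\{1,(d^2/n)^{1/3}\}$, up to the cube root of a logarithm of $n/d^2$. Efficient regions therefore exist if and only if $n/d^2\to\infty$, although efficient point estimates exist once $n/d\to\infty$. Between these scales, every valid method has an instance on which its regions are exponentially larger than the Wald ellipsoid. The lower bound holds with identical clients, known Gaussian noise, and unlimited communication and memory. The upper bound allows heterogeneous clients and unknown sub-Gaussian noise, has finite-sample coverage, and uses $O(\log(n/d))$ rounds.

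## 1 INTRODUCTION

Anonymous (2026) constructs Wald regions for federated stochastic gradient descent on a manifold and charges the work of inference to the same oracle budget as optimization. That construction needs Hessian messages, which can dominate its cost in large dimension. We ask what efficient inference must cost when clients can evaluate only stochastic gradients.

Averaged stochastic gradient descent (SGD) attains the sandwich covariance $H^{-1}SH^{-1}$ without knowing the Hessian $H$ (Polyak & Juditsky, 1992). This remains true on manifolds (Tripuraneni et al., 2018) and with infrequent communication (X. Li et al., 2022; Anonymous, 2026). Batch means (Chen et al., 2020; Zhu et al., 2023), random scaling (Lee et al., 2022) and online Riemannian covariance estimation (Guan et al., 2026) extract uncertainty from the trajectory itself. Consistent covariance estimators recover the Wald ellipsoid when $d$ is fixed and $n\to\infty$, which suggests that inference comes free with learning.

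The closest lower bounds concern a prescribed algorithm. Ni & Huo (2026) find the minimax rate of covariance estimation from an SGD trajectory with given step sizes in fixed dimension. Belomestny et al. (2026) bound the accuracy of Gaussian calibration and variance estimation for Polyak–Ruppert averaging. A different algorithm could choose its queries to learn the Hessian, reuse those queries for estimation, or report a region without estimating any covariance.

We cover all these possibilities. The best valid region exceeds the Wald ellipsoid in volume radius by the relative amount
$$r=\min\{1,(d^2/n)^{1/3}\},\tag{1}$$
up to constants and a factor $\log^{1/3}(2/r)$. The relative excess for point estimation is only $O\{\sqrt{d/n}\,\log(n/d)\}$. In growing dimension the two tasks thus have different sample complexities.

The lower bound rests on a dichotomy for a Gaussian random objective. Dispersed queries lose information about the minimizer. Concentrated queries leave a $\lceil d/2\rceil$-dimensional block of the Hessian uncertain. In the second case the plausible Wald ellipsoids overlap too little for one small set to serve them all. An inequality for Gaussian measure converts this lack of overlap into volume, uniformly in $d$.

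The upper bound estimates the shape and the size of the region at different query distances. The shape tolerates bias $\sqrt r$ and comes from a few separate calls. The size tolerates only bias $r$ and comes from small perturbations of all the optimization calls. Section 2 gives the model and method, and Section 3 the guarantees. All proofs are in the appendix.

## 2 METHODOLOGY

### 2.1 THE DISTRIBUTED TARGET AND GRADIENT ORACLE

Client $k\in\{1,\dots,K\}$ has an objective $f_k$ on a $d$-dimensional Riemannian manifold and a weight $p_k>0$, with $\sum_kp_k=1$. The target is a local minimizer $x_\star$ of $f=\sum_kp_kf_k$.

We work in one public chart around a warm start, identified with the closed unit ball $\mathbb B\subset\mathbb R^d$. A Riemannian gradient and its coordinate expression determine each other, so this loses no information. We write $|\cdot|$ for Lebesgue volume. A chart can always be chosen locally to make it proportional to Riemannian volume: replace one coordinate by the integral of the volume density along it.

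A *call* by client $k$ at $x\in\mathbb B$ draws a new independent observation $\xi$ and returns
$$G_k(x,\xi)=\nabla f_k(x)+\zeta_k(x,\xi),\qquad \mathbb E\zeta_k(x,\xi)=0 .$$
Put
$$H=\nabla^2f(x_\star),\qquad S=\sum_kp_k^2\operatorname{Cov}\zeta_k(x_\star,\xi),\qquad \Sigma=H^{-1}SH^{-1}.$$

A *procedure* makes at most $n$ calls per client and returns a measurable set $\mathcal C\subset\mathbb B$. Every query may depend on all earlier replies to all clients and on internal randomness. This includes Local SGD and gradient-stream averaging (Huang et al., 2026), with any schedule and any processing of the trajectory. It excludes Hessian messages and methods that evaluate one observation at several points, such as the online bootstrap (Fang et al., 2018).

### 2.2 HONEST REGIONS AND THEIR EXCESS SIZE

Fix $\alpha\in(0,1)$. Let $\rho^2$ be the $(1-\alpha)$ quantile of $\chi^2_d$, and let $B_R$ be the centered ball of radius $R$. For an instance $P$, the Wald ellipsoid with known $H$ and $S$ has volume
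$$W(P)=|B_\rho|\,n^{-d/2}(\det S)^{1/2}/\det H .$$
It is the classical benchmark for expected volume in the Gaussian limit experiment (Stein, 1962).

Let $\mathcal P$ be the class of regular instances described in Section 3. A procedure is *honest* if $\mathbb P_P(x_\star\in\mathcal C)\ge1-\alpha$ for every $P\in\mathcal P$. We study
$$\mathcal E(n,d)=\inf_{\text{honest}}\ \sup_{P\in\mathcal P}\left\{\frac{\mathbb E_P|\mathcal C|}{W(P)}\right\}^{1/d}-1 .\tag{2}$$
For $d=1$ this is the relative excess in expected length.

### 2.3 AN AVERAGE WITH A SMALL GRADIENT SUM

The upper bound needs a center with a very accurate linear expansion. Let $L$ be the regularity constant of the class, and put $\eta=(16L^7)^{-1}$ and $\beta=(512L^8)^{-1}$. Let $\Pi$ be the projection onto $B_{1/2}$.

Fix a budget $N$, a multiple of $2d$, and a perturbation radius $b\ge0$. The communication intervals $E_1,\dots,E_T$ are multiples of $2d$ with sum $N$. They grow geometrically and then shrink geometrically (Section D), and $E_{T+1}=E_T$.

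In round $j$, each client makes $E_j$ calls at the points $\Pi x_j+bu$, where $u$ cycles through $\pm e_1,\dots,\pm e_d$. Let $\bar G_j$ be the $p_k$-weighted mean reply. Starting from $x_1=y_1=Q_0=0$, set
$$\begin{aligned}
Q_j&=Q_{j-1}+E_j\{\bar G_j+L^3(x_j-\Pi x_j)\},\\
y_{j+1}&=(1-\beta)y_j+\beta x_j,\\
x_{j+1}&=y_{j+1}-\eta Q_j/E_{j+1},
\end{aligned}\tag{3}$$
and output $\bar x=N^{-1}\sum_{j\le T}E_jx_j$.

Feeding back the sum of all replies around an average of past iterates is an idea of Bather (1989). The penalty term is a normal map in the sense of Robinson (1992). The shrinking intervals force the final sum $Q_T$ to be of order $d$, which makes the boundary term of averaging negligible.

### 2.4 SHAPE, SIZE AND OUTPUT

The constants $r_0$ and $C_1$ below depend only on $L$ and $\alpha$.

**Algorithm 1** A confidence region from gradients alone

If $r>r_0$, run (3) with $b=0$ and the largest admissible budget, and return the points of $\mathbb B$ within $C_1\sqrt{d/n}$ of $\bar x$. Otherwise let $m$ be the smallest multiple of $2d$ with $m\ge nr$, and proceed as follows.

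1. **Pilot.** Run (3) with budget $m$ and $b=0$. Let $x_0$ be the output projected onto $B_{1/2}$.
2. **Shape.** Make $m/(2d)$ calls per client at each point $x_0\pm\sqrt r\,e_i$ and form the matrix of pooled central differences. Let $\widehat H$ be its Frobenius projection onto the symmetric matrices with spectrum in $[L^{-1},L]$.
3. **Noise.** Make $m$ calls per client at $x_0$, with sample covariances $\widehat S_k$. Let $\widehat S$ be the Frobenius projection of $\sum_kp_k^2\widehat S_k$ onto the symmetric matrices with spectrum in $[L^{-1},L^2]$.
4. **Center and size.** Let $N$ be the largest multiple of $2d$ with $N\le n-3m$. Run (3) afresh with budget $N$ and $b=r/\sqrt d$. With $u_i$ the direction and $G_i$ the pooled reply of call $i$, put
$$\widehat s=2+C_1r-\frac1{Nb}\sum_{i=1}^N\langle\widehat H^{-1}u_i,G_i\rangle .\tag{4}$$
5. **Return**
$$\mathcal C=\big\{y\in\mathbb B:\ \sqrt N\,\|\widehat S^{-1/2}\widehat H(y-\bar x)\|\le\rho\,\widehat s\big\}.\tag{5}$$

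Estimating a slope from symmetric perturbations of the optimization queries goes back to Venter (1967). Here the perturbations estimate the single number $\operatorname{tr}(\widehat H^{-1}H)/d$, which corrects the volume error caused by the bias of $\widehat H$.

**Total inference cost.** The algorithm makes at most $n$ calls per client in $O(\log(n/d))$ rounds. Each message has $O(d)$ numbers, apart from one final message of $O(d^2)$ numbers per client.

## 3 THEORETICAL RESULTS

The class $\mathcal P$ is defined by Assumptions A.1 and A.2 with a constant $L\ge2$. The pooled objective has a well-conditioned Lipschitz Hessian and an interior minimizer. The noise is sub-Gaussian, Lipschitz in the query point and nondegenerate. Client heterogeneity is unrestricted. The constants $c,C,n_0>0$ depend only on $L$ and $\alpha$. In particular, they do not depend on $d$, $n$, $K$ or the weights.

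### 3.1 A LOWER BOUND FOR ALL PROCEDURES

**Theorem 3.1** (Unavoidable excess size)**.** *For all $d\ge1$ and $n\ge n_0d$,*
$$\mathcal E(n,d)\ge\frac{c\,r}{\log^{1/3}(2/r)} .$$
*The bound already holds for the subclass with identical client objectives and known additive Gaussian noise.*

The following heuristic explains the exponent. A Lipschitz Hessian can change by $\sqrt\epsilon$ within distance $h=\sqrt\epsilon$ of the target, and not knowing this change inflates the radius by about $\epsilon$. A call at distance $th$, with $t\le1$, carries information of order $t^2\epsilon^2$ about the $d^2$ unknown entries. It also forfeits a fraction $t^2$ of its information about $x_\star$. Learning the change therefore forfeits $d^2/\epsilon^2$ calls, whatever $t$ is. Equating this loss with $n\epsilon$ gives (1). The proof is in Section C.

Expected volume could in principle be driven by rare events. The next result shows that this is not the source of the $d^2$ threshold.

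**Theorem 3.2** (Small regions miss the target)**.** *Let $d\to\infty$ with $n/d\to\infty$ and $n=O(d^2)$. For every $p\in(0,1)$ there is $c_p>0$ such that every sequence of procedures, honest or not, satisfies*
$$\limsup\ \inf_{P\in\mathcal P}\mathbb P_P\big\{x_\star\in\mathcal C\ \text{ and }\ |\mathcal C|\le(1+c_p)^dW(P)\big\}\le p .$$

### 3.2 ATTAINMENT AND COMPARISON WITH LEARNING

**Theorem 3.3** (Attainment)**.** *For all $d\ge1$ and $n\ge n_0d$, Algorithm 1 is honest and satisfies $\mathbb E_P|\mathcal C|\le(1+Cr)^dW(P)$ for every $P\in\mathcal P$. Hence $\mathcal E(n,d)\le Cr$.*

The analysis of its center also gives a bound for point estimation.

**Proposition 3.4** (Learning)**.** *For $n\ge n_0d$, recursion (3) with $b=0$ and the largest admissible budget satisfies, for every $P\in\mathcal P$,*
$$\big(\mathbb E_P\|\bar x-x_\star\|^2\big)^{1/2}\le\big\{1+C\sqrt{d/n}\,\log(n/d)\big\}\sqrt{\operatorname{tr}\Sigma/n}.$$

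C. J. Li et al. (2022) obtain a comparable second-order term using two gradients per observation. We need the proposition only for the following comparison, which is immediate from the results above.

**Corollary 3.5** (Two sample complexities)**.** *Along any sequence with $n\ge n_0d$, one has $\mathcal E(n,d)\to0$ if and only if $n/d^2\to\infty$. Mean-square error at most $\{1+o(1)\}\operatorname{tr}\Sigma/n$ is attainable, uniformly over $\mathcal P$, whenever $n/d\to\infty$.*

The separation persists at second order in fixed dimension. Measured as a deficiency (Hodges & Lehmann, 1970), the point estimate loses $O(\sqrt n\log n)$ calls, while the best honest region loses $n^{2/3+o(1)}$. Second-order minimax terms governed by the smoothness of a nuisance function are known in semiparametric point estimation (Dalalyan et al., 2006).

## 4 CONCLUDING REMARKS

Averaging attains the sandwich covariance without learning it. A region of Wald size requires of order $d^2$ gradient calls, and no communication schedule changes this. When $n=O(d^2)$, uniformly efficient inference needs a stronger oracle, such as the Hessian messages of Anonymous (2026), or further structure.

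Two limitations remain. The factor $\log^{1/3}(2/r)$ between our bounds comes from keeping a Gaussian prior inside the class, and we have not removed it. It affects neither the exponent nor the threshold. The lower bound is also a worst-case statement over smooth objectives. It need not hold in submodels where the noise reveals the Hessian, such as correctly specified likelihoods.

# APPENDIX

Section A states the assumptions, and Section B collects the Gaussian tools. Section C proves the lower bounds. Sections D and E prove the upper bounds. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\|\cdot\|_F$ the Frobenius norm.

## A DETAILED ASSUMPTIONS

A random vector $X$ is *$\sigma$-sub-Gaussian* if $\mathbb Ee^{\langle u,X\rangle}\le e^{\sigma^2\|u\|^2/2}$ for all $u$.

**Assumption A.1** (Objective)**.** On $\mathbb B$, one has $L^{-1}I\preceq\nabla^2f\preceq LI$ and $\|\nabla^2f(x)-\nabla^2f(y)\|\le L\|x-y\|$. The minimizer satisfies $\|x_\star\|\le1/4$.

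**Assumption A.2** (Oracle)**.** For $x,y\in\mathbb B$, the vector $\sqrt{p_k}\,\zeta_k(x,\xi)$ is $L$-sub-Gaussian and $\sqrt{p_k}\{\zeta_k(x,\xi)-\zeta_k(y,\xi)\}$ is $L\|x-y\|$-sub-Gaussian. Moreover, $S\succeq L^{-1}I$.

By independence, the pooled noise $\zeta=\sum_kp_k\zeta_k$ is $L$-sub-Gaussian with $L\|x-y\|$-sub-Gaussian increments. Its covariance is therefore $2L^2$-Lipschitz in $x$. On a fixed manifold, smooth losses of bounded observations satisfy both assumptions for some $L$ in a small chart around a minimizer with $H,S\succ0$.

## B GAUSSIAN AND PROBABILISTIC PRELIMINARIES

### B.1 STANDARD FACTS

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^d$, with density $\varphi$, and let $Z\sim\gamma$. Let $\varphi_\rho$ be the value of $\varphi$ on $\partial B_\rho$. Put $\lambda=\varphi_\rho|B_\rho|$ and $\Psi(x)=\mathbb P(\|Z\|\le\rho x)$ for $x\in\mathbb R$.

**(G1)** One has $\rho\ge c\sqrt d$ and $|\rho-\sqrt d|\le C$. By Stirling's formula, the $\chi_d$ density and its derivative are bounded on $(0,\infty)$ uniformly in $d$, and the density is at least $c$ on $[\rho,\rho+1]$. Hence $\Psi$ is $C\sqrt d$-Lipschitz, $\Psi(x)+Cdx^2$ is convex, and
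$$c\,d^{-1/2}\le\lambda\le1-\alpha,\qquad \Psi(1+t)\ge1-\alpha+c\min(1,t\sqrt d)\quad(t\ge0).$$

**(G2)** Integrating $\varphi\le(\varphi-\varphi_\rho)_++\varphi_\rho$ over a set $\mathcal S$ gives
$$\gamma(\mathcal S)\le1-\alpha+\lambda(|\mathcal S|/|B_\rho|-1).$$

**(G3)** Let $f$ be a Gaussian element and let $\mathcal T$ be a linear contraction from a Euclidean space into its Cameron–Martin space. Then $f$ has the law of $\widehat f+\mathcal TZ'$, with $Z'$ standard Gaussian and independent of $\widehat f$. To see this, separate the coordinates of $f$ along the range of $\mathcal T$ (Bogachev, 1998) and split their covariance as $\mathcal T\mathcal T^*+(I-\mathcal T\mathcal T^*)$.

**(G4)** The intersection of translates of two symmetric convex bodies has the largest volume when their centers coincide (Anderson, 1955). For a symmetric set $\mathcal S$, one has $\gamma(\mathcal S+a)\ge e^{-\|a\|^2/2}\gamma(\mathcal S)$.

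**(G5)** Let $p\ge2$. A $\sigma$-sub-Gaussian vector has $L^p$ norm at most $C\sigma\sqrt{d+p}$. The sample covariance of $m$ independent copies has operator-norm error at most $C\sigma^2\{\sqrt{(d+p)/m}+(d+p)/m\}$ in $L^p$. If a scalar $X\ge0$ has $\|X\|_{L^p}\le a\sqrt{d+p}$ for all $p\ge2$, then $\mathbb Ee^{tX}\le\exp(Cta\sqrt d+Ct^2a^2)$ for $t\ge0$. See Vershynin (2018).

**(G6)** For independent centered $X_i\in\mathbb R^d$ whose covariances sum to $I$, and every convex set $\mathcal A$,
$$\Big|\mathbb P\Big(\sum_iX_i\in\mathcal A\Big)-\gamma(\mathcal A)\Big|\le Cd^{1/4}\sum_i\mathbb E\|X_i\|^3$$
(Bentkus, 2005).

### B.2 FROM POOR OVERLAP TO LOST COVERAGE

The next lemma improves (G2) for a set that overlaps poorly with centered balls.

**Lemma B.1.** *There is $C_*$, depending only on $\alpha$, with the following property. Let $0<\theta\le d$ and $v\ge0$. Suppose a random set $\mathcal S$ satisfies $\mathbb E|\mathcal S|\le ve^\theta|B_\rho|$ and*
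$$\mathbb E|\mathcal S\cap B_R|\le e^{-C_*(\sqrt\theta+\theta)}\big(v\,|B_\rho|\,|B_R|\big)^{1/2}\quad\text{for all }R\le C_*\sqrt d .$$
*Then $\mathbb E\gamma(\mathcal S)\le1-\alpha+\lambda(v-1)$.*

*Proof.* The ball $B(t)=\{\varphi>t\varphi_\rho\}$ has relative volume
$$V(t)=|B(t)|/|B_\rho|=(1-2\rho^{-2}\log t)_+^{d/2}.$$
By (G1), there is $C'\ge1$ with $V(t)\le t^{-C'}$ for $t\le1$ and $V(1+s)\ge1-C's$ for $s\ge0$.

Put $s=\min\{\sqrt\theta,1/(2C')\}$, $t_+=1+s$ and $t_-=(1-s)e^{-\theta}$. Then $t_+-t_-\le2s+\theta$, and pointwise
$$\varphi\le(\varphi-t_+\varphi_\rho)_++\varphi_\rho(t_+-t_-)\mathbf 1_{B(t_-)}+\varphi_\rho t_- .$$
The first term has total integral
$$1-\alpha-\lambda-\lambda\int_1^{t_+}V(t)\,dt\le1-\alpha-\lambda-\lambda s(1-C's).$$
The ball $B(t_-)$ has squared radius at most $\rho^2+2d+2$, and $V(t_-)\le e^{C'(\theta+2s)}$. With $\omega=C_*(\sqrt\theta+\theta)-C'(\theta+2s)/2$, the hypothesis gives
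$$\mathbb E|\mathcal S\cap B(t_-)|\le e^{-\omega}\sqrt v\,|B_\rho|\le e^{-\omega}\,\tfrac{1+v}2\,|B_\rho| .$$
Integrating the pointwise bound over $\mathcal S$ yields
$$\mathbb E\gamma(\mathcal S)\le1-\alpha-\lambda-\lambda s(1-C's)+\lambda(s+\theta/2)e^{-\omega}(1+v)+\lambda(1-s)v .$$
For large $C_*$ we have $\omega\ge\theta/(2s)+2C's$. Then $(s+\theta/2)e^{-\omega}\le se^{-2C's}\le s(1-C's)$, and the claim follows. □

### B.3 OVERLAP OF RANDOM ELLIPSOIDS

For a subspace $U$ with orthogonal projection $P_U$, let $\mathrm{Sym}(U)$ be the space of symmetric matrices with $A=P_UAP_U$, with the Frobenius inner product.

**Lemma B.2.** *There are absolute constants $c,c'>0$ with the following property. Let $\dim U=\lceil d/2\rceil$, and let $A/s$ and $A'/s$ be independent standard Gaussians in $\mathrm{Sym}(U)$. Let $H_0$ be symmetric, let $R_0\ge\sqrt d$, and suppose $\|H_0-I\|+3sR_0\le c'$. Put*
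$$\sigma=sd,\qquad H_A=H_0+A,\qquad D_A=\det H_A,\qquad \bar D=\mathbb E[D_A;\ \|A\|\le3sR_0].$$
*If $\mathcal O_A$ is any translate of $H_A^{-1}B_1$, depending measurably on $A$, then*
$$\mathbb E\big[D_AD_{A'}|\mathcal O_A\cap\mathcal O_{A'}|;\ \|A\|,\|A'\|\le sR_0\big]\le e^{-c(\sigma+\sigma^2)}\bar D\,|B_1| .$$

*Proof.* Let $\mathcal G=\{\|A\|,\|A'\|\le sR_0\}$, and let $dw$ be the uniform probability on the unit sphere. By (G4) and polar coordinates, the left side is at most $|B_1|\int O(w)\,dw$, where
$$O(w)=\mathbb E\big[D_AD_{A'}\min(\|H_Aw\|^{-d},\|H_{A'}w\|^{-d});\ \mathcal G\big].$$
Put $g(w)=\mathbb E[D_A\|H_Aw\|^{-d};\ \|A\|\le3sR_0]$. Clearly $O(w)\le\bar Dg(w)$.

**Step 1: directions almost orthogonal to $U$.** The function $w\mapsto D_A\|H_Aw\|^{-d}$ is the density of the direction of $H_A^{-1}Z$. Hence $\int g\le1$. A Chernoff bound gives
$$\mathbb P(\|P_UZ\|^2\le x\|Z\|^2)\le2^{d/2}(2x)^{d/4}\qquad(0<x\le1/2).$$
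Choose a small absolute $c_2>0$, and then $c'$ small compared with $c_2$. The directions with $\|P_Uw\|^2<c_2$ then contribute at most $e^{-d}$ to $\int g$.

**Step 2: the other directions.** Fix $w$ with $\|P_Uw\|^2\ge c_2$, and let $P_w$ be the rank-one projection onto $P_Uw$. The variable $t=\langle A-A',P_w\rangle/(s\sqrt2)$ is standard normal. We can write
$$A=\bar A+stP_w/\sqrt2,\qquad A'=\bar A'-stP_w/\sqrt2,$$
with $(\bar A,\bar A')$ independent of $t$.

Bound the minimum by its first entry when $t\ge0$ and by its second otherwise. Symmetry gives
$$O(w)\le2\,\mathbb E[F;\ t\ge0,\ \mathcal G],\qquad F=D_AD_{A'}\|H_Aw\|^{-d}.$$
On $\mathcal G$ we have $|t|\le t_0:=\sqrt2R_0$. Fix $(\bar A,\bar A')$ such that the segment $|t|\le t_0$ meets $\mathcal G$. Both matrices have norm at most $3sR_0$ along the whole segment, so
$$\partial_t\log F=\frac s{\sqrt2}\left\{\operatorname{tr}(H_A^{-1}P_w)-\operatorname{tr}(H_{A'}^{-1}P_w)-d\,\frac{\langle H_Aw,P_ww\rangle}{\|H_Aw\|^2}\right\}\le-a,$$
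where $a=c_2\sigma/2$. Note that $a\le\sigma\le c'\sqrt d\le t_0$.

Let $\varphi_1$ be the scalar normal density and $P_0=\int_0^{t_0}\varphi_1$. Since $t_0\ge1$,
$$\int_0^{t_0}F\varphi_1\le F(0)\int_0^{t_0}e^{-at}\varphi_1\le F(0)P_0\,e^{-c\min(a,1)}.$$
On the other half of the segment,
$$\int_{-t_0}^0F\varphi_1\ge F(0)\int_0^{t_0}e^{at}\varphi_1=F(0)e^{a^2/2}\int_{-a}^{t_0-a}\varphi_1\ge F(0)P_0\,e^{a^2/2}.$$
The second integral thus exceeds the first by a factor of at least $e^{2\omega}$, where $\omega=c(\sigma+\sigma^2)\le d$. Since $2/(1+e^{2\omega})\le e^{-\omega}$, averaging over $(\bar A,\bar A')$ gives $O(w)\le e^{-\omega}\bar Dg(w)$.

**Step 3.** The two steps give $\int O\le\bar D\{e^{-\omega}+(1-e^{-\omega})e^{-d}\}$. Because $d\ge\max(1,\omega)$, this is at most $\bar De^{-c\omega}$. □

## C PROOFS OF THE LOWER BOUNDS

### C.1 SCALES AND PRIOR

We choose a large constant $M$, then a small constant $\epsilon_0$, then $n_0$. In this section $c$ and $C$ **do not depend on $M$**. The notation $o(\cdot)$ refers to $\epsilon\to0$ with $M$ fixed, uniformly in all other quantities.

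Write $\ell=\log(1/\epsilon)$, and let $\epsilon$ be the largest number in $(0,\epsilon_0]$ with $M^4n\epsilon^3\ell\le d^2$. Then $\epsilon$ is at least a constant multiple of $r/\log^{1/3}(2/r)$, with the constant depending on $M$ and $\epsilon_0$. Put
$$h^2=M^3\epsilon\ell,\qquad \tau^2=M^2\epsilon h^2/d,\qquad \delta=\epsilon^2e^{-d},\qquad \nu=Mn\epsilon^2h^2/d .$$
Either $\nu=d$, or $\epsilon=\epsilon_0$ and $\nu\ge n_0M^4\epsilon_0^3\ell$. For large $n_0$ we therefore have $\min(d,\ell)\le\nu\le d$. Consequently
$$\frac dn\le M\epsilon^2h^2,\qquad \frac1{\tau^2}\le\frac{n\epsilon}M,\qquad \max\Big\{\frac{nh^2\epsilon}d,\ \frac{h^2}{\tau^2}\Big\}\le\frac d{M\epsilon}.\tag{6}$$

Let $X$ be the centered Gaussian field on $\mathbb R^d$ with covariance $e^{-\|x-y\|^2/2}$. Give every client the objective
$$f(x)=f_0(x)+\tau hX(x/h),\qquad f_0(x)=\|x\|^2/2,$$
and give client $k$ additive noise $N(0,I/p_k)$. Then $S=I$.

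Define
$$\|F\|_*=\max_{j=1,2,3}h^{j-3}\sup_{\mathbb B}\|D^jF\|,$$
and call $f$ *regular* if $\|f-f_0\|_*\le1$. A regular $f$ satisfies $\|\nabla^2f-I\|\le h$, $\|D^3f\|\le1$ and $\|x_\star\|\le h^2$. It therefore defines an instance in $\mathcal P$, whose Wald volume we denote by $W(f)$.

**Lemma C.1.** $\mathbb P(\|f-f_0\|_*>1/4)\le\delta$.

*Proof.* For $j\le3$, consider the process $D^jX(x)[u,\dots,u]$ indexed by $\|x\|\le1/h$ and $\|u\|\le1$. Its variance is bounded by an absolute constant. Its increments have standard deviation at most $C(\|x-x'\|+\|u-u'\|)$. Dudley's entropy bound and Gaussian concentration bound its supremum by $C\sqrt{d\ell}$ outside an event of probability $\delta/3$. By polarization,
$$\|f-f_0\|_*\le C\tau h^{-2}\sqrt{d\ell}=CM^{-1/2}.\qquad\square$$

### C.2 THE POSTERIOR

Fix a procedure, which we may assume makes all its calls. Let $\mathcal D$ consist of its randomness, queries and replies, together with one extra observation
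$$Y_0=\nabla f(0)+N\{0,M I/(n\epsilon)\}.$$
Let $\mu$ place at each query point a mass equal to the precision of the reply, including that of $Y_0$. Its total mass is $n(1+\epsilon/M)$.

Adaptive choice of queries does not change the likelihood. Given $\mathcal D$, the objective is therefore Gaussian, with Cameron–Martin norm
$$\|F\|_{\mathcal D}^2=\|F\|_0^2+\int\|\nabla F\|^2d\mu,$$
where $\|\cdot\|_0$ is the Cameron–Martin norm of the prior.

For a center $x_c$, write $u=(x-x_c)/h$. For $v\in\mathbb R^d$ and symmetric $A$, define
$$\phi_v(x)=h\langle v,u\rangle e^{-\|u\|^2/2},\qquad \psi_A(x)=\tfrac12h^2\langle u,Au\rangle e^{-\|u\|^2/2}.$$
The first function moves the minimizer, and the second changes the Hessian. Their gradients are
$$\nabla\phi_v=Jv,\quad J=e^{-\|u\|^2/2}(I-uu^\top),\qquad \nabla\psi_A=he^{-\|u\|^2/2}(I-\tfrac12uu^\top)Au .$$
The field $X$ is stationary, and the functions $e^{-\|x\|^2/2}x^{\mathbf j}/\sqrt{\mathbf j!}$, over multi-indices $\mathbf j$, form an orthonormal basis of its Cameron–Martin space. This and direct differentiation give
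$$\|\phi_v+\psi_A\|_0^2=\frac{\|v\|^2}{\tau^2}+\frac{h^2\|A\|_F^2}{2\tau^2},\qquad \|\phi_v\|_*\le\frac{C\|v\|}{h^2},\qquad \|\psi_A\|_*\le\frac{C\|A\|}h.\tag{7}$$

Define the *spread* of the queries about $x_c$ by
$$\mathrm{Sp}(x_c)=\int(1-e^{-\|u\|^2/2})\,d\mu .$$
Considering $\|u\|^2\le2$ and $\|u\|^2>2$ separately shows that $\|J\|^2\le1-\frac12(1-e^{-\|u\|^2/2})$. With (6) and (7), this gives
$$\|\phi_v\|_{\mathcal D}^2\le\{n+2n\epsilon/M-\tfrac12\mathrm{Sp}(x_c)\}\|v\|^2.\tag{8}$$

The region $\mathcal C$ is a function of $\mathcal D$. Put
$$\pi=\mathbb P(f\text{ regular},\ x_\star\in\mathcal C\mid\mathcal D),\qquad v_0=|\mathcal C|\,\mathbb E[W(f)^{-1};\ f\text{ regular}\mid\mathcal D].$$
We will prove that, for some $\mathrm{err}=\mathrm{err}(\mathcal D)\ge0$ with $\mathbb E\,\mathrm{err}\le C\delta$,
$$\pi\le1-\alpha+\lambda(v_0e^{-d\epsilon/10}-1)+\mathrm{err}.\tag{9}$$

### C.3 A CENTER AND THE DICHOTOMY

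**Lemma C.2** (Center)**.** *There is $e_1(\mathcal D)\ge0$ with $\mathbb Ee_1\le\delta$ such that every $\mathcal D$ satisfies at least one of the following.*

*(a) Some point $x_c$ has $\mathbb P(f\text{ regular},\ \|x_\star-x_c\|>h\sqrt{\epsilon/M}\mid\mathcal D)\le e_1$.*

*(b) $d<\ell^{3/4}$ and $\pi\le2^d\epsilon^{1/10}n^{d/2}|\mathcal C|$.*

*Proof.* Suppose first that $d\ge\ell^{3/4}$, so that also $\nu\ge\ell^{3/4}$. Take $x_c=-Y_0$, and let $e_1$ be the probability in (a). A regular $f$ has $\|x_\star+\nabla f(0)\|\le h^3=o(h\sqrt\epsilon)$. Outside an event of probability $\delta$, the noise in $Y_0$ has squared norm at most
$$\frac{CM(d+\ell)}{n\epsilon}=CM^2\epsilon h^2\,\frac{d+\ell}{d\nu}=o(\epsilon h^2).$$
Hence $\mathbb Ee_1\le\delta$.

Now let $d<\ell^{3/4}$ and take $e_1=\delta$. Given $\mathcal D$, the vector $\nabla f(y)$ has a law $N(a_y,\Gamma_y)$. By (8) with center $y$, and (G3), we have $\Gamma_y\succeq I/(2n)$. Let $q(y)$ be the density of this law at zero.

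For regular $f$, the inequality $\|x_\star-y\|\le t$ implies $\|\nabla f(y)\|\le2t$. Letting $t\to0$ shows that the law of $x_\star$ on the regular event has density at most $2^d\sup_{\mathbb B}q$. If $\sup_{\mathbb B}q\le\epsilon^{1/10}n^{d/2}$, then (b) holds.

Otherwise choose $x_c\in\mathbb B$ with $q(x_c)>\epsilon^{1/10}n^{d/2}$. Write $\|\Gamma_{x_c}\|=t/n$, where $t\ge1/2$. Then
$$q(x_c)\le n^{d/2}t^{-1/2}\exp\{-n\|a_{x_c}\|^2/(2t)\}.$$
This forces $t\le\epsilon^{-1/5}$ and $n\|a_{x_c}\|^2\le t\ell$. By (6), with conditional probability at least $1-\delta$,
$$\|\nabla f(x_c)\|^2\le C\epsilon^{-1/5}\ell/n=o(\epsilon h^2).$$
Since $\|x_\star-x_c\|\le2\|\nabla f(x_c)\|$ for regular $f$, (a) holds. □

**Lemma C.3** (Dichotomy)**.** *Fix $\mathcal D$ and a center $x_c$. The posterior has a representation*
$$f=\widehat f-\phi_Z/\sqrt N+\psi_A,\tag{10}$$
*with $\widehat f,Z,A$ independent and $Z\sim\gamma$, of one of two types.*

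*(I) The center is $x_c$, $N=n(1-\epsilon/4)$ and $A=0$. We then set $s=0$.*

*(II) The center is within $6h\sqrt\epsilon$ of $x_c$, and $N=n(1+C\epsilon)$. The matrix $A/s$ is standard Gaussian in $\mathrm{Sym}(U)$, where $\dim U=\lceil d/2\rceil$ and $s^2=cM\epsilon/d$.*

*Proof.* If $\mathrm{Sp}(x_c)\ge n\epsilon$, then (8) and (G3) give (I) for $M\ge8$.

Otherwise move the center to a global minimizer of $\mathrm{Sp}$. For each of the two centers, the set where $1-e^{-\|u\|^2/2}\ge3\epsilon$ has $\mu$-mass below $n/3$. Some query point lies outside both sets, so the centers are within $6h\sqrt\epsilon$ of each other. At the new center, $\mathrm{Sp}<n\epsilon$ and
$$\int ue^{-\|u\|^2/2}d\mu=0.\tag{11}$$

The matrix $\Lambda=\int uu^\top e^{-\|u\|^2/2}d\mu$ has trace at most $2\,\mathrm{Sp}\le2n\epsilon$. Let $U$ be spanned by eigenvectors for its $\lceil d/2\rceil$ smallest eigenvalues, each of which is at most $4n\epsilon/d$. For $A\in\mathrm{Sym}(U)$, (6) gives
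$$I_A:=h^2\int\|Au\|^2e^{-\|u\|^2/2}d\mu=h^2\operatorname{tr}(A\Lambda A)\le\frac{4d}{M\epsilon}\|A\|_F^2.$$
Also $\int\|\nabla\psi_A\|^2d\mu\le CI_A$.

By (11), the cross term is
$$\int\langle\nabla\phi_v,\nabla\psi_A\rangle\,d\mu=h\int\big\langle v,\{J(I-\tfrac12uu^\top)-I\}Au\big\rangle e^{-\|u\|^2/2}d\mu .$$
The matrix in braces has norm at most $C\min(\|u\|^2,1)$. By Cauchy–Schwarz, the cross term is at most $C\|v\|\sqrt{n\epsilon I_A}$ in absolute value. Combining this with (6)–(8),
$$\|\phi_v+\psi_A\|_{\mathcal D}^2\le n(1+C\epsilon)\|v\|^2+\frac{Cd}{M\epsilon}\|A\|_F^2 .$$
Now (G3) gives (II). □

### C.4 LOCAL COORDINATES

Assume alternative (a) of Lemma C.2 and apply Lemma C.3. From now on $x_c$ denotes the center used in (10). Put $\kappa=2/\sqrt M$ in type (I) and $\kappa=14$ in type (II). In both types,
$$\mathbb P\big(f\text{ regular},\ \|x_\star-x_c\|>\tfrac\kappa2h\sqrt\epsilon\mid\mathcal D\big)\le e_1 .\tag{12}$$
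Choose $R_0=C\sqrt{d\ell}$ so that each of the bounds $\|Z\|\le R_0$ and $\|A\|\le sR_0$ fails with probability at most $\delta$. By (6),
$$R_0/\sqrt N\le C\sqrt{M\ell}\,\epsilon h,\qquad sR_0\le Ch/M.\tag{13}$$

Call $\widehat f$ *admissible* if $\|\widehat f-f_0\|_*\le1/2$ and its minimizer $\widehat y$ satisfies $\|\widehat y-x_c\|\le\kappa h\sqrt\epsilon$. For such $\widehat f$, put $H_0=\nabla^2\widehat f(\widehat y)$ and define $H_A$, $D_A$ and $\bar D$ as in Lemma B.2.

**Lemma C.4.** *Let $\widehat f$ be admissible, $\|z\|\le R_0$ and $\|A\|\le3sR_0$. Then $f_{z,A}=\widehat f-\phi_z/\sqrt N+\psi_A$ is regular, and its minimizer $y=y(z,A)$ satisfies*
$$\|\nabla^2f_{z,A}(y)-H_A\|=o(\epsilon),\qquad \|\sqrt N\,H_A\,\partial_zy-I\|\le3\kappa^2\epsilon .\tag{14}$$
*Conversely, $\widehat f$ in (10) is admissible whenever $\|f-f_0\|_*\le1/4$, $\|x_\star-x_c\|\le\frac\kappa2h\sqrt\epsilon$, $\|Z\|\le R_0$ and $\|A\|\le sR_0$.*

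*Proof.* Let $F=-\phi_z/\sqrt N+\psi_A$. By (7) and (13), $\|F\|_*\le C/M+o(1)\le1/4$. This gives regularity. At every point with $\|u\|\le2\kappa\sqrt\epsilon$, differentiation and (13) give
$$\|\nabla F\|\le C\Big(\frac{R_0}{\sqrt N}+\|A\|h\sqrt\epsilon\Big)=o(\epsilon),\qquad \|\nabla^2F-A\|\le C\Big(\frac{R_0\sqrt\epsilon}{h\sqrt N}+\|A\|\epsilon\Big)=o(\epsilon).$$
Strong convexity yields $\|y-\widehat y\|\le2\|\nabla F(\widehat y)\|=o(\epsilon)$, which is also $o(h\sqrt\epsilon)$. Since $\|D^3\widehat f\|\le1$, the first bound in (14) follows.

Implicit differentiation gives $\nabla^2f_{z,A}(y)\,\partial_zy=J(y)/\sqrt N$. At $y$ we have $\|J-I\|\le\frac32\|u\|^2\le2\kappa^2\epsilon$, which gives the second bound.

For the converse, $\|\widehat f-f_0\|_*\le1/4+\|F\|_*\le1/2$ and $\|\widehat y-x_\star\|\le2\|\nabla F(x_\star)\|=o(h\sqrt\epsilon)$. □

For admissible $\widehat f$, define
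$$\widehat v=n^{d/2}\bar D\,|\mathcal C|/|B_\rho|,\qquad \mathcal S=\{z\in B_{R_0}:y(z,A)\in\mathcal C\}\quad\text{if }\|A\|\le sR_0 .$$
Set $\mathcal S=\emptyset$ in all other cases, and $\widehat v=0$ for inadmissible $\widehat f$.

**Lemma C.5.** *For every $\widehat f$,*
$$\mathbb E_A\gamma(\mathcal S)\le1-\alpha+\lambda(\widehat v\,e^{-d\epsilon/9}-1).\tag{15}$$

*Proof.* For inadmissible $\widehat f$, this is the inequality $\lambda\le1-\alpha$. For admissible $\widehat f$, (14) shows that $z\mapsto y(z,A)$ is injective on $B_{R_0}$ and that its inverse has Jacobian at most $N^{d/2}D_Ae^{C\kappa^2d\epsilon}$.

*Type (I).* Here $\kappa^2=4/M$. For large $M$,
$$|\mathcal S|/|B_\rho|\le\widehat v\exp(-d\epsilon/8+Cd\epsilon/M)\le\widehat v\,e^{-d\epsilon/9},$$
and (G2) applies.

*Type (II).* The Jacobian bound gives $\mathbb E_A|\mathcal S|\le e^{Cd\epsilon}\widehat v\,|B_\rho|$. For $R\le R_0$, (14) shows that $y(B_R,A)$ lies in the ellipsoid
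$$\mathcal O_A=y(0,A)+n^{-1/2}(1+C\epsilon)H_A^{-1}B_R .$$
Therefore $|\mathcal S\cap B_R|\le e^{Cd\epsilon}n^{d/2}D_A|\mathcal C\cap\mathcal O_A|$.

The set $\mathcal C$ does not depend on $A$. Apply Cauchy–Schwarz to the integral over $\mathcal C$ of $\mathbb E_A[D_A\mathbf 1_{\mathcal O_A};\ \|A\|\le sR_0]$, and then apply Lemma B.2:
$$\begin{aligned}
\mathbb E_A|\mathcal S\cap B_R|&\le e^{Cd\epsilon}n^{d/2}|\mathcal C|^{1/2}\,\mathbb E\big[D_AD_{A'}|\mathcal O_A\cap\mathcal O_{A'}|;\ \|A\|,\|A'\|\le sR_0\big]^{1/2}\\
&\le e^{Cd\epsilon-c(\sigma+\sigma^2)}\big(\widehat v\,|B_\rho|\,|B_R|\big)^{1/2}.
\end{aligned}$$
Here $\sigma^2=s^2d^2=cMd\epsilon$. The hypotheses of Lemma B.2 hold because $\|H_0-I\|+3sR_0\le Ch=o(1)$.

Now use Lemma B.1 with $v=\widehat ve^{-d\epsilon}$ and $\theta=(C+1)d\epsilon$. We have $\theta\le d$ and $C_*\sqrt d\le R_0$ for small $\epsilon$. The overlap hypothesis holds for large $M$, because $\sigma^2/\theta$ is proportional to $M$. The conclusion implies (15). □

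### C.5 CONCLUSION

*Proof of Theorem 3.1.* Let $e_2=\mathbb P(\|f-f_0\|_*>1/4\mid\mathcal D)$ and $\mathrm{err}=e_1+2e_2+2\delta$. Then $\mathbb E\,\mathrm{err}\le5\delta$. We verify (9). It is trivial if $e_2\ge1/2$, so assume $e_2<1/2$.

Under alternative (b) of Lemma C.2, we have $v_0\ge C^{-d}n^{d/2}|\mathcal C|$. Since $d<\ell^{3/4}$,
$$\pi\le\epsilon^{1/20}v_0\le\lambda v_0e^{-d\epsilon/10},$$
and (9) follows.

Under alternative (a), (12) and the converse part of Lemma C.4 give
$$\pi\le\mathbb E[\gamma(\mathcal S)\mid\mathcal D]+\mathrm{err}.$$
Restrict the expectation defining $v_0$ to admissible $\widehat f$, $\|Z\|\le R_0$ and $\|A\|\le3sR_0$. The first bound in (14) then gives
$$v_0\ge(1-\delta)e^{-o(d\epsilon)}\,\mathbb E[\widehat v\mid\mathcal D].$$
Averaging (15) over $\widehat f$ proves (9).

Suppose now that the procedure is honest and that $\mathbb E_f|\mathcal C|\le(1+\mathcal E')^dW(f)$ for all regular $f$. Then $\mathbb E\pi\ge(1-\alpha)(1-\delta)$ and $\mathbb Ev_0\le(1+\mathcal E')^d$. Taking expectations in (9) and using $\lambda\ge cd^{-1/2}$,
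$$(1+\mathcal E')^de^{-d\epsilon/10}\ge1-6\delta/\lambda\ge1-C\epsilon^2 .$$
Hence $\mathcal E'\ge\epsilon/20$, which proves the theorem. □

*Proof of Theorem 3.2.* Changing $\alpha$ multiplies $W$ by $e^{O(\sqrt d)}$, so we may take $1-\alpha=p$. Since $n=O(d^2)$, the parameter $\epsilon$ is bounded away from zero. For large $d$ we have $d\ge\ell^{3/4}$, so alternative (a) holds. Also $\delta\to0$.

Fix an admissible $\widehat f$. In type (II), $\log D_A$ is a $1$-Lipschitz function of $A/s$ on $\{\|A\|\le3sR_0\}$, because $2s\sqrt d\le1$. Extend it to a $1$-Lipschitz function everywhere. Gaussian concentration then gives $D_A\ge e^{-\sqrt d}\bar D$ with probability tending to one, uniformly. In type (I), $D_A=\bar D$.

By (14), on the good event for $(Z,A)$,
$$|\mathcal C|/W(f)\ge\widehat v\,e^{-d\epsilon/100}D_A/\bar D.$$
Outside events of vanishing probability, $|\mathcal C|\le e^{d\epsilon/20}W(f)$ therefore forces $\widehat v\le e^{d\epsilon/9}$. The last condition depends only on $(\mathcal D,\widehat f)$, and under it (15) gives $\mathbb E_A\gamma(\mathcal S)\le p$. Thus, under the prior,
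$$\limsup\ \mathbb P\{f\text{ regular},\ x_\star\in\mathcal C,\ |\mathcal C|\le e^{d\epsilon/20}W(f)\}\le p .$$
The regular event has probability tending to one, so the same bound holds for the infimum over instances. □

## D THE AVERAGE AND ITS EXPANSION

**Schedule.** Let $N\ge Cd$ be a multiple of $2d$. Choose $T$ and $a\in[100/\beta,200/\beta]$ so that the numbers $a(1+\beta/10)^{\min(j-1,T-j)}$, $1\le j\le T$, sum to $N/(2d)$. Round each up or down while preserving the sum, and multiply by $2d$. The resulting intervals satisfy
$$E_1,E_T\le Cd,\qquad \Big|\frac{E_j}{E_{j+1}}-1\Big|\le\frac\beta4,\qquad T\le C\log\frac Nd,\qquad \sum_j\sqrt{E_j}\le C\sqrt N.$$

**The smoothed problem.** On $B_{1/2}$, let $g_b(x)$ be the average of $\nabla f(x+bu)$ over $u\in\{\pm e_1,\dots,\pm e_d\}$. It is the gradient of a function with the Hessian bounds of Assumption A.1, and $\|g_b-\nabla f\|\le Lb^2/2$. For $b\le c$ it therefore has a zero $x_b$ with $\|x_b-x_\star\|\le Cb^2$ and $\|x_b\|\le1/3$. The matrix $H_b=\nabla g_b(x_b)$ satisfies $\|H_b-H\|\le Cb$.

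Put $\Delta_j=x_j-x_b$ and $\bar\Delta=N^{-1}\sum_jE_j\|\Delta_j\|$. Write the pooled noise of call $i$ as $\zeta_i+\zeta_i'$, where $\zeta_i=\zeta(x_b+bu_i,\xi_i)$. The $\zeta_i$ are independent. For a call in round $j$, the difference $\zeta_i'$ is conditionally $L\|\Delta_j\|$-sub-Gaussian.

**Lemma D.1.** *For $0\le b\le c$ and all $p\ge2$,*
$$\|\Delta_j\|_{L^p}\le C\sqrt{\frac{d+p}{E_j}},\qquad \|\bar\Delta\|_{L^p}\le C\sqrt{\frac{d+p}N},\tag{16}$$
$$\Big\|\bar x-x_b+H_b^{-1}\frac1N\sum_{i=1}^N\zeta_i\Big\|_{L^4}\le\frac{CdT}N.\tag{17}$$

*Proof.* **Step 1: contraction.** Let $\widetilde g(x)=g_b(\Pi x)+L^3(x-\Pi x)$. Write $\Delta=x-x_b=v+w$, with $v=\Pi x-x_b$ and $w=x-\Pi x$. Since $\langle v,w\rangle\ge0$,
$$\langle\widetilde g(x),\Delta\rangle\ge L^{-1}\|v\|^2-L\|v\|\|w\|+L^3\|w\|^2\ge\frac{\|\Delta\|^2}{4L},\qquad \|\widetilde g(x)\|\le2L^3\|\Delta\|.$$
The choices of $\eta$ and $\beta$ now give $\|\Delta-\eta\widetilde g(x)\|\le(1-4\beta)\|\Delta\|$.

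Moreover, $\|\widetilde g(x)-H_b\Delta\|\le C\|\Delta\|^2$ for all $x$. Inside $B_{1/2}$ this is Taylor's theorem, and outside it holds because $\|\Delta\|\ge1/6$.

**Step 2: moments.** Let $Y_j$ be the term in braces in (3), and let $\varrho_j=E_j/E_{j+1}$. The noise $Y_j-\widetilde g(x_j)$ is conditionally $L/\sqrt{E_j}$-sub-Gaussian. Since $x_{j+1}-y_{j+1}=\varrho_j(x_j-y_j-\eta Y_j)$,
$$\Delta_{j+1}=\varrho_j(\Delta_j-\eta Y_j)+\beta\Delta_j+(1-\beta-\varrho_j)(y_j-x_b).$$
Put $a_j=\|\Delta_j\|_{L^p}$ and $a_j'=\|y_j-x_b\|_{L^p}$. Step 1 and (G5) give
$$a_{j+1}\le(1-\tfrac{11}4\beta)a_j+\tfrac54\beta a_j'+C\sqrt{(d+p)/E_j},\qquad a_{j+1}'\le(1-\beta)a_j'+\beta a_j .$$
Thus $V_j=\sqrt{E_j}\,(a_j+2a_j')$ satisfies
$$V_{j+1}\le(1+\tfrac\beta4)(1-\tfrac{3\beta}8)V_j+C\sqrt{d+p},\qquad V_1\le C\sqrt d.$$
Hence $V_j\le C\sqrt{d+p}$ for $j\le T+1$, which proves (16).

**Step 3: expansion.** Summing the first line of (3),
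$$NH_b(\bar x-x_b)+\sum_i\zeta_i=Q_T-\sum_i\zeta_i'-\sum_jE_j\{\widetilde g(x_j)-H_b\Delta_j\}.$$
The term $Q_T=E_{T+1}(y_{T+1}-x_{T+1})/\eta$ has $L^4$ norm at most $Cd$. Round $j$ contributes at most
$$C\sqrt{dE_j}\,\|\Delta_j\|_{L^4}+CE_j\|\Delta_j\|_{L^8}^2\le Cd$$
to the $L^4$ norm of the other two terms. This proves (17). □

*Proof of Proposition 3.4.* With $b=0$, (17) gives
$$\|\bar x-x_\star\|_{L^2}\le\sqrt{\operatorname{tr}\Sigma/N}+CdT/N.$$
Now use $N\ge n-2d$ and $\operatorname{tr}\Sigma\ge d/L^3$. □

## E PROOF OF THE UPPER BOUND

*Proof of Theorem 3.3.* If $r>r_0$, then (16) and Markov's inequality show that the ball returned by Algorithm 1 is honest for large $C_1$. Its volume is at most $C^dW$, which suffices.

Now let $r\le r_0$, so that $n=d^2/r^3$. We choose $C_1$ large and then $r_0$ small. The constants $c,C$ below do not depend on these choices. The parameters of the algorithm satisfy
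$$\frac{d^2}m\le r^2,\qquad \frac nN\le1+Cr,\qquad \frac1{Nb^2}\asymp\frac rd,\qquad Nb^4\le r.\tag{18}$$

**Step 1: the pilot estimates.** By (16), $\|x_0-x_\star\|_{L^p}\le C\sqrt{(d+p)/m}$. Each column of the difference matrix has bias at most $C(\sqrt r+\|x_0-x_\star\|)$. Its noise has mean-square norm at most $Cd^2/(mr)\le Cr$. Projection does not increase the Frobenius error, so $\mathbb E\|\widehat H-H\|_F^2\le Cdr$.

The variable $\chi=\|\widehat S-S\|_F/\sqrt d$ is bounded by a constant. Together with (G5) and the Lipschitz continuity of the covariance, this gives $\|\chi\|_{L^p}\le C\sqrt{(d+p)/m}$. Therefore
$$\vartheta:=r+\chi+\|\widehat H-H\|_F^2/d\quad\text{satisfies}\quad\mathbb E\vartheta\le Cr.$$

**Step 2: the size statistic.** Pair the directions $\pm e_i$ within each round. The Lipschitz Hessian gives
$$|\widehat s-(s_0+C_1r-\Xi)|\le C(r+\bar\Delta),\tag{19}$$
where
$$s_0=2-\frac{\operatorname{tr}(\widehat H^{-1}H)}d,\qquad \Xi=\frac1{Nb}\sum_i\langle\widehat H^{-1}u_i,\zeta_i+\zeta_i'\rangle .$$
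By (18), the martingale sum $\Xi$ is $C\sqrt{r/d}$-sub-Gaussian.

**Step 3: volume.** We use $x_+\le e^{x-1}$, and $\det B\le e^{\operatorname{tr}(B-I)}$ for a matrix $B$ with positive eigenvalues. Since $d(s_0-1)=-\operatorname{tr}(\widehat H^{-1}H-I)$, the Hessian error cancels:
$$\begin{aligned}
\frac{|\mathcal C|}W&\le\Big(\frac nN\Big)^{d/2}\widehat s_+^{\,d}\,\det(\widehat H^{-1}H)\,\det(S^{-1}\widehat S)^{1/2}\\
&\le\exp\big[d\{(C+C_1)r-\Xi+C\bar\Delta+C\chi\}\big].
\end{aligned}$$
Hölder's inequality, (G5), (16) and (18) bound the expectation by $e^{(C+C_1)dr}$. This is the required volume bound.

**Step 4: reduction to independent sums.** Condition on Steps 1–3 of Algorithm 1, which are independent of its main run. Let $S_b=N^{-1}\sum_i\operatorname{Cov}\zeta_i$, so that $\|S_b-S\|\le Cb$. Define
$$Z_N=(NS_b)^{-1/2}\sum_i\zeta_i,\qquad \Gamma=\widehat S^{-1/2}\widehat HH_b^{-1}S_b^{1/2},\qquad a=\sqrt N\,S_b^{-1/2}H_b(x_\star-x_b).$$
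The singular values of $\Gamma$ lie in $[c,C]$, and $\|a\|^2\le CNb^4\le Cr$. By (17),
$$\sqrt N\,\widehat S^{-1/2}\widehat H(x_\star-\bar x)=\Gamma(Z_N+a)+\mathrm{rem},$$
where $\|\mathrm{rem}\|_{L^4}\le Cr^{3/2}\log(d/r^3)\le Cr^{5/4}\sqrt d$. Hence $\mathbb P(\|\mathrm{rem}\|>r\rho)\le Cr$.

Let $v=S_b^{-1}N^{-1}\sum_i\operatorname{Cov}(\zeta_i)\widehat H^{-1}u_i$. Since $\sum_iu_i=0$, we have $\|v\|\le Cb$. The sum
$$\Xi_0=\frac1{Nb}\sum_i\langle\widehat H^{-1}u_i-v,\zeta_i\rangle$$
is uncorrelated with $Z_N$ and has variance of order $r/d$. By (16) and (18),
$$\mathbb E(\Xi-\Xi_0)^2\le\frac CN+\frac{CdT}{(Nb)^2}\le Cr^3,\qquad \mathbb E\bar\Delta^2\le Cr^3 .$$
Thus $|\Xi-\Xi_0|+\bar\Delta\le r$ outside an event of probability $Cr$.

Next compare $s_0$ with $g=\|\Gamma\|_F/\sqrt d$. We have
$$\|\Gamma-S^{-1/2}\widehat HH^{-1}S^{1/2}\|_F\le C\sqrt d\,(r+\chi),\qquad \|\Gamma-I\|_F^2\le Cd\vartheta,$$
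and
$$\operatorname{tr}(\widehat HH^{-1})+\operatorname{tr}(\widehat H^{-1}H)-2d=\operatorname{tr}\{H^{-1}(\widehat H-H)\widehat H^{-1}(\widehat H-H)\}\le Cd\vartheta .$$
It follows that
$$g\le\frac{1+g^2}2=\frac{\operatorname{tr}\Gamma}d+\frac{\|\Gamma-I\|_F^2}{2d}\le s_0+C\vartheta .$$
Put $\Gamma_1=\Gamma/g$ and $t=cC_1r-C\vartheta$. By (19), outside an event of probability $Cr$, the region covers $x_\star$ whenever
$$\|\Gamma_1(Z_N+a)\|\le\rho\,(1+t-\Xi_0/g).\tag{20}$$

**Step 5: coverage when $r\sqrt d\le c_0$.** The constant $c_0\le1$ is fixed at the end of this step. Condition (20) defines a convex set of values of $(Z_N,\Xi_0)\in\mathbb R^{d+1}$. By (G6), we may replace this pair by independent Gaussians $(Z,\Xi_0')$ with the same covariance. The error is at most
$$Cd^{7/4}N^{-1/2}\le C(r\sqrt d)^{3/2}\le Cr\sqrt d.$$
By (G4), dropping the shift $a$ costs at most $Cr$.

Write $Z=\|Z\|w$, with $w$ uniform on the sphere. The remaining probability is $\mathbb E\Psi(Y)$, where
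$$Y=(1+t-\Xi_0'/g)/\|\Gamma_1w\| .$$
For small $r_0$ we have $t\le1/2$. Suppose also that $t\ge-1/2$. Since $\mathbb E\|\Gamma_1w\|^2=1$, Jensen's inequality gives $\mathbb EY\ge1+t$. Furthermore,
$$\operatorname{Var}\|\Gamma w\|^2\le2\|\Gamma^\top\Gamma-I\|_F^2/d^2\le C\vartheta/d,$$
so $\operatorname{Var}Y\le C\vartheta/d$. By (G1),
$$\mathbb E\Psi(Y)\ge\Psi(1+t)-C\vartheta\ge\Psi(1+cC_1r)-C\vartheta\sqrt d .$$
If $t<-1/2$, then $\vartheta\ge c$, and the final lower bound holds trivially after enlarging $C$.

Averaging over the pilot and using (G1) again,
$$\mathbb P(x_\star\in\mathcal C)\ge1-\alpha+c\min(1,C_1r\sqrt d)-Cr\sqrt d .$$
This is at least $1-\alpha$ when $c_0\le c/C$ and $C_1\ge C/c$.

**Step 6: coverage when $r\sqrt d>c_0$.** We have $\mathbb E\|\Gamma_1Z_N\|^2=d$ and
$$\operatorname{Var}\|\Gamma_1Z_N\|^2\le C(d+d^2/N)\le Cd.$$
By the inequalities of Chebyshev and Markov, with probability at least $1-\alpha/2$,
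$$\|\Gamma_1(Z_N+a)\|\le\rho+C,\qquad \rho|\Xi_0|/g\le C,\qquad \vartheta\le Cr .$$
On this event $\rho t\ge(cC_1-C)r\rho$, and $r\rho\ge cc_0$. Hence (20) holds for large $C_1$. The coverage is then at least $1-\alpha/2-Cr$, which is at least $1-\alpha$ for small $r_0$. □
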